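\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\T}{^{\sf T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A Sharp Rare-Event Threshold for Online Causal Inference with Logistic Models and Biased Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Luo (2021) proposed online estimators of the average treatment effect and argued that they tolerate batches selected on covariates, provided the pooled data form a random sample. We determine how far this holds for G-computation and inverse probability weighting with a correctly specified logistic model, bounded regressors of fixed dimension, and strict positivity. The answer depends on a constant $\eta_*\approx0.0324$. Suppose the modeled probabilities lie in $[\eta,1-\eta]$, and the first batch gives a finite estimate whose information is at least an inverse power of the total sample size $N$. If $\eta>\eta_*$, the online and offline estimators differ by $O_p(N^{-1}\log^3N)$ under every covariate-driven order and all batch sizes; for weighting we assume bounded outcomes and taper extreme fitted weights. For every $\eta<\eta_*$, we construct a model with two coefficients in which sorting on one covariate makes the online estimator converge to a false effect with probability bounded away from zero. For G-computation, a larger fixed model makes the probability of failure arbitrarily close to one. Given a lower bound on $\eta$, a damped update removes the threshold.
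\end{abstract}

\section{Introduction}
Surveillance data seldom arrive in random order. A new vaccine or drug reaches some groups before others, so the covariate distribution changes from batch to batch even when the completed sample represents the target population. An offline analysis is unaffected by this. An online analysis summarizes each batch at a provisional parameter value and then discards it, so its answer can depend on who came first.

\citet{SL} built online treatment effect estimators by applying renewable estimation \citep{LS} to stacked estimating equations. One of their main claims is robustness to biased batches: selection into batches may depend on covariates, as long as the pooled sample is representative. We ask three questions about this claim. When is it true for every covariate-driven order? Can it fail when the model is correct? If so, can it be restored with summaries of the same order of size?

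\subsection{Recursive fitting of logistic models}
Logistic regression is the usual model for both adverse events and treatment assignment. Its curvature vanishes in the tails, which makes recursive fitting delicate. For i.i.d.\ arrivals, \citet{BGP} and \citet{VW} analyze stochastic Newton and Kalman recursions with truncated curvature weights. \citet{LCC} prove an online Bernstein--von Mises theorem for sufficiently large and informative batches. \citet{GT} show, with specially constructed losses, that an unregularized stochastic Newton method need not converge in quadratic mean.

The closest work for adaptively chosen covariates is \citet{FAJC}. Their implicit update has the same form as the renewable update. It is damped and confined to a region found by a warm-up or a rejection step, and it yields confidence sets for logistic bandits. These results do not say whether the original update, with no damping, truncation or projection, survives a covariate-driven order.

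\subsection{Statistical contributions}
Under the assumptions of Section~\ref{sec:review}, we show the following. (i) If all modeled probabilities lie in $[\eta,1-\eta]$ with $\eta>\eta_*\approx0.0324$, the original update matches the offline estimator to order $N^{-1}\log^3N$, whatever the covariate-driven order and batch sizes. (ii) No smaller constant can replace $\eta_*$. Below it, even consistency fails, for a correct model, equal batch sizes, and an order that looks at neither treatment nor outcome. (iii) Damping the points at which batches are linearized restores (i) for any known $\eta>0$. The threshold matters for safety monitoring because serious adverse events are usually much rarer than three percent.

The upper bound uses a quadratic potential and a log-determinant bound, as in \citet{FAJC}, and an offset empirical process \citep{LRS}. A curvature ratio above $1/2$ already appears as a local requirement in the analysis of \citet{VW}. What is new is a global argument that needs no control of the iterates, and a construction showing that $1/2$ is necessary. The construction uses the principle that stochastic approximation converges with positive probability to any attainable attractor \citep{Ben}; we prove the version we need.

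Section~\ref{sec:methods} states the results, Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Methods}\label{sec:methods}
\subsection{Review of the online estimators}\label{sec:review}
Let $O_i=(X_i,A_i,Y_i)$, $i\le N$, be i.i.d.\ covariates, binary treatments and outcomes. We assume consistency and no unmeasured confounding, and write $\Delta_0$ for the average treatment effect. Put $\sigma(u)=1/(1+e^{-u})$. Fix $B>0$ and let $\eta=\sigma(-B)$. Both estimators below have parameter $\theta=(\beta,\Delta)$ and estimating function
\[
U(O;\theta)=\begin{pmatrix}x\{y-\sigma(x\T\beta)\}\\ H(O;\beta)-\Delta\end{pmatrix},
\]
for a regressor $x\in\mathbb R^d$ and a binary response $y$. The offline estimator $(\wh\beta,\wh\Delta)$ solves $\sum_iU(O_i;\theta)=0$.

\begin{example}[G-computation]\label{ex:g}
The outcome is binary, $y=Y$, $x=\phi(A,X)$, and
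$H=\sigma\{\phi(1,X)\T\beta\}-\sigma\{\phi(0,X)\T\beta\}$.
We assume $\kappa\le\PP(A=1\mid X)\le1-\kappa$ for some $\kappa>0$.
\end{example}

\begin{example}[Inverse probability of treatment weighting, IPTW]\label{ex:w}
The outcome is bounded, $y=A$, $x=\phi(X)$, and
$H=AY\omega(x\T\beta)-(1-A)Y\omega(-x\T\beta)$.
The weight is tapered: $\omega$ is $C^2$, equals $1/\sigma$ on $[-B-1,B+1]$, and has a compactly supported derivative. Under Assumption~\ref{as:model}, $\wh\Delta$ is the ordinary IPTW estimator with probability tending to one.
\end{example}

\begin{assumption}[Model]\label{as:model}
The map $\phi$ is bounded and $\E[xx\T]$ is nonsingular. The response has mean $\sigma(x\T\beta_0)$, given $(A,X)$ in Example~\ref{ex:g} and given $X$ in Example~\ref{ex:w}. This mean lies in $[\eta,1-\eta]$ almost surely.
\end{assumption}

\begin{assumption}[Covariate-driven order]\label{as:order}
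The batches $\D_1,\dots,\D_b$ partition $\{1,\dots,N\}$, and $\D_j$ is $\F_{j-1}$-measurable. Here $\F_0$ is generated by $X_1,\dots,X_N$ and independent randomization, and $\F_j$ adds the treatments and outcomes in $\D_1,\dots,\D_j$.
\end{assumption}

The population is fixed as $N\to\infty$, while the order may change with $N$. Write $U_j$ for the sum of $U$ over $\D_j$. The estimator of \citet{SL} starts at the root $\wt\theta_1$ of $U_1$ and then solves
\begin{equation}\label{eq:SL}
\wt S_{j-1}(\wt\theta_j-\wt\theta_{j-1})=U_j(\wt\theta_j),\qquad
\wt S_j=-\sum_{k\le j}\partial_\theta U_k(\wt\theta_k).
\end{equation}

We embed it in a family indexed by a damping factor $\gamma\in(0,1]$. Let $\beta_1$ be the maximum likelihood estimate from $\D_1$. With $u_i=x_i\T\beta_j$ for $i\in\D_j$ and $S_0=0$, define
\begin{equation}\label{eq:rec}
\gamma S_{j-1}(\beta_j-\beta_{j-1})=\sum_{i\in\D_j}x_i\{y_i-\sigma(u_i)\},\qquad
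S_j=S_{j-1}+\sum_{i\in\D_j}\sigma'(u_i)x_ix_i\T .
\end{equation}
If $S_1$ is nonsingular, each later $\beta_j$ is the unique minimizer of a strongly convex function. The reported estimates solve the linearized equations
\begin{align}
0&=\sum_{i\le N}x_i\{y_i-\sigma(u_i)-\sigma'(u_i)(x_i\T\wt\beta-u_i)\},\label{eq:bt}\\
\wt\Delta&=\frac1N\sum_j\sum_{i\in\D_j}\{H(O_i;\beta_j)+\nabla H(O_i;\beta_j)\T(\wt\beta-\beta_j)\}.\label{eq:Dt}
\end{align}
Accumulating linearizations at intermediate estimates follows \citet{Sch} and needs $O(d^2)$ stored numbers.

The choice $\gamma=1$ gives exactly the Shi--Luo estimator. Indeed, the first block of \eqref{eq:SL} is then \eqref{eq:rec}, and induction on $j$ in \eqref{eq:SL} gives
\[
\sum_{k\le j}\{U_k(\wt\theta_k)+\partial_\theta U_k(\wt\theta_k)(\wt\theta_j-\wt\theta_k)\}=0 .
\]
At $j=b$ this is \eqref{eq:bt}--\eqref{eq:Dt}, with $\wt\beta=\beta_b$.

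The recursion needs a usable start. For fixed $K>0$, let
\[
\Ev_N(K)=\{\beta_1\text{ exists and }\lambda_{\min}(S_1)\ge N^{-K}\}.
\]
A stochastic bound or limit \emph{on} an event refers to the error multiplied by the indicator of that event.

\subsection{A curvature ratio}
For a true linear predictor $v$ and a fitted one $u$, define
\[
R(v,u)=\frac{\sigma(u)-\sigma(v)}{(u-v)\sigma'(u)},\qquad R(u,u)=1,\qquad
R_*(B)=\inf_{|v|\le B,\ u\in\mathbb R}R(v,u).
\]
To see why this ratio matters, measure the error by $(\beta_j-\beta_0)\T S_j(\beta_j-\beta_0)$ and take $\gamma=1$. Apart from noise and a term quadratic in the step, an observation with prediction error $z=u-v$ lowers this quantity by $2z\{\sigma(u)-\sigma(v)\}$ through its score. It also raises it by $\sigma'(u)z^2$ through the stored information. When $R<1/2$ the second effect is larger, and the estimator becomes confident faster than it becomes accurate.

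Put $r(z)=R(-B,-B+z)$. Call $z\in(0,2B)$ \emph{admissible} if
\[
r(z)<\tfrac12,\qquad r'(z)>0,\qquad z\{1-2\sigma(-B+z)\}\ne1 .
\]

\begin{lemma}\label{lem:R}
The function $R_*$ is continuous and strictly decreasing, and $(1+2B)^{-1}\le R_*(B)\le2/B$. Hence $R_*(B_*)=1/2$ for exactly one $B_*$. Admissible points exist whenever $B>B_*$.
\end{lemma}

We define $\eta_*=\sigma(-B_*)$. At $B=B_*$, the minimizer $u$ of $R(-B,\cdot)$ satisfies
\[
2\{\sigma(u)-\sigma(-B)\}=(u+B)\sigma'(u),\qquad (u+B)\{1-2\sigma(u)\}=1 .
\]
Numerically, $u\approx-0.82$, $B_*\approx3.395$ and $\eta_*\approx0.0324$.

\subsection{Large sample properties above the threshold}
\begin{theorem}\label{thm:up}
In Example~\ref{ex:g} or~\ref{ex:w}, let Assumptions~\ref{as:model} and~\ref{as:order} hold. Suppose $0<\gamma\le1$ and $\gamma<2R_*(B)$. For every fixed $K$ and every sequence of orders, on $\Ev_N(K)$,
\[
\wt\beta-\wh\beta=O_p\Big(\frac{\log^2N}{N}\Big),\qquad
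\wt\Delta-\wh\Delta=O_p\Big(\frac{\log^3N}{N}\Big).
\]
In particular, this holds for the Shi--Luo estimator when $\eta>\eta_*$, and for $\gamma=1/(1+2B)$ with no restriction on $\eta$.
\end{theorem}

\begin{remark}
If $\PP\{\Ev_N(K)\}\to1$, then $\sqrt N(\wt\Delta-\Delta_0)$ has the normal limit of the offline estimator. Damping therefore costs no asymptotic efficiency. Batches after the first may be single observations, may have singular designs, and may be chosen in response to earlier outcomes.
\end{remark}

\subsection{Failure below the threshold}
Let $\eta<\eta_*$ and $v=-B$. Fix an admissible $z$, and define $\nu>0$ by
\begin{equation}\label{eq:nu}
r(z)=\frac{\nu}{2\nu+1}.
\end{equation}

\begin{example}[A sorted stream with no effect]\label{ex:bad}
Let $X$, $W$ and $y$ be independent, with
\[
\PP(X\le s)=s^{1/\nu}\ \ (0\le s\le1),\qquad W\sim\text{Bernoulli}(\pi),\qquad y\sim\text{Bernoulli}(\eta).
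\]
Use the regressor $x=(1,WX)\T$, so that $\beta_0=(v,0)\T$. For G-computation set $A=W$ and $Y=y$, which is a randomized trial with constant risk $\eta$. For IPTW let the covariates be $(X,W)$, and set $A=y$ and $Y(0)=Y(1)=W$. In both cases $\Delta_0=0$. Draw $N=nb$ subjects, sort them by increasing $X$, and cut the list into batches of size $n$.
\end{example}

This example satisfies Assumptions~\ref{as:model} and~\ref{as:order}. The Wald statistic of \citet{SL} divides $\wt\Delta$ by the standard error obtained from $\wt S_b^{-1}\wt M_b(\wt S_b\T)^{-1}$, where $\wt M_b=\sum_j\sum_{i\in\D_j}U(O_i;\wt\theta_j)U(O_i;\wt\theta_j)\T$.

\begin{theorem}\label{thm:low}
In Example~\ref{ex:bad}, take $\gamma=1$, any sufficiently small fixed $\pi>0$, and any fixed $n\ge4$. There are constants $p>0$, $\beta^\dagger\ne\beta_0$ and $\Delta^\dagger\ne0$, and events $\Tr_N\subset\Ev_N(2\nu+1)$ with $\liminf_N\PP(\Tr_N)\ge p$, on which
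\[
(\wt\beta,\wt\Delta)\overset{p}{\to}(\beta^\dagger,\Delta^\dagger)
\]
and the absolute Wald statistic tends to infinity in probability. As $\pi\to0$, we have $\beta^\dagger\to(v,z)\T$. With $c_z=z\nu^2/\{(\nu+1)(2\nu+1)\}$,
\begin{align*}
\Delta^\dagger&\to-c_z\,\sigma'(v+z)&&\text{for G-computation},\\
\Delta^\dagger/\pi&\to c_z\,[1-z\{1-2\sigma(v+z)\}]&&\text{for IPTW, with or without tapering}.
\end{align*}
\end{theorem}

\begin{remark}
The population logistic score vanishes only at $\beta_0$. Hence $N^{-1}\sum_iU(O_i;\wt\theta_b)$ does not tend to zero in probability: the online estimator is not an approximate root of the pooled equation.
\end{remark}

The mechanism is a balance of two rates. After $t$ subjects, the covariate is close to $(t/N)^\nu$. On $\Tr_N$ the fitted slope is close to $z(t/N)^{-\nu}$. The slope keeps moving toward its true value, but only as fast as the covariate grows. The prediction error for new subjects with $W=1$ therefore stays near $z$ until the data run out.

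The probability $p$ may be small. The next result shows that no useful bound on the probability of failure holds across models.

\begin{theorem}\label{thm:amp}
Let $\eta<\eta_*$ and $\epsilon>0$. There are a fixed G-computation model satisfying Assumption~\ref{as:model}, an order determined by the covariates alone with bounded batch sizes, and constants $K,c>0$, such that the Shi--Luo estimator satisfies
\[
\liminf_{N\to\infty}\PP\{\Ev_N(K)\text{ holds and }|\wt\Delta-\Delta_0|>c\}\ge1-\epsilon .
\]
The dimension and the constant $c$ depend on $\eta$ and $\epsilon$.
\end{theorem}

\section{A numerical example}\label{sec:num}
The exponent $\nu$ is large near the threshold, but rarer events need no unusual covariate distribution. Take risk $\eta=0.005$, so that $v\approx-5.293$. The equation $r(z)=1/3$ has a root $z\approx4.84$, at which $z\{1-2\sigma(v+z)\}\approx1.09$. By \eqref{eq:dr} below this root is admissible, and \eqref{eq:nu} gives $\nu=1$. Thus $X$ is uniform on $[0,1]$.

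For small $\pi$, on the event of Theorem~\ref{thm:low}, the online slope is then about $4.8$ and the G-computation risk difference is about $-0.19$. Both true values are zero. The reported reduction in risk is about 38 times the risk itself. This is possible because \eqref{eq:Dt} averages tangent lines of $\sigma$, which need not stay in $[0,1]$. These figures evaluate the limits in the theorem and are not simulation results.

\section{Discussion}\label{sec:disc}
For the logistic models considered here, robustness to biased batches holds above a universal probability threshold and can fail below it. The offline estimator is consistent in all our examples, and the damped estimator matches it whenever the start is usable. The failure is therefore caused by the update rule and not by the limit on storage.

The formal theorems of \citet{SL} refer to regularity conditions in an appendix that was not part of the version available to us. We do not dispute those theorems for data arriving in random order. Our results concern their extension to covariate-dependent selection, and any conditions that justify that extension must exclude Example~\ref{ex:bad}.

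Several questions remain. We do not settle the case $\eta=\eta_*$ or quantify $p$, which may decrease quickly with the batch size. Theorem~\ref{thm:up} concerns final point estimates. It does not cover untapered weights, augmented estimators, the online variance estimator, or interim tests.

\appendix
\section{Appendix}
Constants $C,c$ do not depend on $N$ or on the order, and may change between occurrences. We write $\|\delta\|_S^2=\delta\T S\delta$.

\subsection{Proof of Lemma~\ref{lem:R}}
The ratio $R(v,u)$ is the average of $\sigma'$ between $v$ and $u$, divided by $\sigma'(u)$. Since $\sigma'$ is even and strictly decreasing on $[0,\infty)$, we have $R\ge1$ when $|u|\ge|v|$, while $R(-B,0)<1$. By symmetry it suffices to consider $v<-|u|$. There, decreasing $v$ strictly decreases the average. Thus
\[
R_*(B)=\min_{|u|\le B}R(-B,u),
\]
which is continuous and strictly decreasing. The upper bound follows from $R(-B,0)\le2/B$. For the lower bound, $|\sigma''|\le\sigma'$ gives $\sigma'(s)\ge\sigma'(u)e^{-|s-u|}$. So $R\ge(1-e^{-l})/l\ge1/(1+l)$, where $l=|u-v|\le2B$.

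If $B>B_*$, then $r(z_1)<1/2$ for some $z_1\in(0,2B)$, while $r(2B)\ge1$. Apply the mean value theorem between $z_1$ and the first later point at which $r=1/2$. This gives a nonempty open set on which $r<1/2$ and $r'>0$. The third condition removes only finitely many points, by analyticity. \qed

\medskip
For later use, differentiation gives
\begin{equation}\label{eq:dr}
z\,\frac{r'(z)}{r(z)}=\frac1{r(z)}-1-z\{1-2\sigma(-B+z)\}.
\end{equation}

\subsection{Cumulative prediction error}
Assume the conditions of Theorem~\ref{thm:up} and work on $\Ev=\Ev_N(K)\in\F_1$. Add empty batches so that there are exactly $N$. Put
\[
v_i=x_i\T\beta_0,\qquad \varepsilon_i=y_i-\sigma(v_i),\qquad z_i=u_i-v_i,\qquad \delta_j=\beta_j-\beta_0 .
\]
Let $T=B+3$, and let $[s]$ denote $s$ clipped to the interval from $-T$ to $T$. Define
\[
L_j=\sum_{i\in\D_j}[z_i]^2,\qquad m_j=\gamma\|\delta_j-\delta_{j-1}\|_{S_{j-1}}^2,\qquad g_j=\log\frac{\det S_j}{\det S_{j-1}},
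\]
with $m_1=g_1=0$. On $\Ev$, bounded regressors give $\sum_jg_j\le C\log N$.

\begin{lemma}\label{lem:L}
$\E\big\{1_\Ev\sum_j(L_j+m_j)\big\}\le C\log^2N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the potential.} Let $V_j=\gamma\|\delta_j\|_{S_j}^2$ and $V_0=0$. Multiplying the first equation of \eqref{eq:rec} by $2\delta_j\T$ gives, for $j\ge1$,
\[
V_j-V_{j-1}+m_j=\sum_{i\in\D_j}F_i(z_i),\qquad
F_i(s)=2\{y_i-\sigma(v_i+s)\}s+\gamma\sigma'(v_i+s)s^2 .
\]
Writing $\sigma$ for $\sigma(v_i+s)$ and using $y_i\le1$,
\[
F_i'(s)\le(1-\sigma)\{2-2(1-\gamma)\sigma s-\gamma\sigma(2\sigma-1)s^2\}.
\]
For $s\ge T$ we have $s\ge3$ and $\sigma>0.95$, so $F_i'(s)<0$. By symmetry $F_i'(s)>0$ for $s\le-T$. Hence $F_i(s)\le F_i([s])$. For $|s|\le T$,
\[
F_i(s)=2\varepsilon_is-\sigma'(v_i+s)\{2R(v_i,v_i+s)-\gamma\}s^2\le2\varepsilon_is-3c_0s^2,
\]
where $3c_0=\sigma'(B+T)\{2R_*(B)-\gamma\}>0$. Therefore
\begin{equation}\label{eq:pot}
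V_j-V_{j-1}+m_j+c_0L_j\le Q_j:=2\sum_{i\in\D_j}\varepsilon_i[z_i]-2c_0L_j .
\end{equation}
Let $\G_j$ be $\F_{j-1}$, enlarged in Example~\ref{ex:g} by the treatments in $\D_j$. Given $\G_j$, the responses in $\D_j$ are independent with means $\sigma(v_i)$. The $z_i$ depend on these responses, and we control this dependence in two ways.

\emph{Step 2: a uniform bound.} Define
\[
Z_j=\sup_{\delta\in\mathbb R^d}\sum_{i\in\D_j}\big(2\varepsilon_i[x_i\T\delta]-c_0[x_i\T\delta]^2\big),
\]
so that $Q_j\le Z_j-c_0L_j$ and $0\le Z_j\le2TN$. Round each $[x_i\T\delta]$ toward zero to a multiple of $1/N$. This changes the sum by at most $C$. The rounded vector is determined by the position of $\delta$ relative to at most $CN^2$ hyperplanes, so it takes at most $N^C$ values. For each fixed vector $(a_i)$, Hoeffding's lemma gives
\[
\E\Big\{\exp\Big(2c_0\sum_i(2\varepsilon_ia_i-c_0a_i^2)\Big)\Bigm|\G_j\Big\}\le1 .
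\]
By a union bound, there is $C_1$ with
\begin{equation}\label{eq:Z}
\PP(Z_j>C_1\log N\mid\G_j)\le N^{-3}.
\end{equation}

\emph{Step 3: changing one response.} Let $j\ge2$, $i\in\D_j$ and $h_i=x_i\T S_{j-1}^{-1}x_i$. Fix the other responses. Denote by $\beta^y,u^y,z^y$ the values of $\beta_j,u_i,z_i$ when $y_i=y$. Let $\Phi(\beta)$ be the logistic loss of $\D_j\setminus\{i\}$ plus $\frac\gamma2\|\beta-\beta_{j-1}\|^2_{S_{j-1}}$. Then $\nabla\Phi(\beta^y)=x_i\{y-\sigma(u^y)\}$, and strong convexity gives
\[
\gamma\|\beta^1-\beta^0\|^2_{S_{j-1}}\le(z^1-z^0)\{1-\sigma(u^1)+\sigma(u^0)\}.
\]
The last factor is positive, and $(z^1-z^0)^2\le h_i\|\beta^1-\beta^0\|^2_{S_{j-1}}$. Thus
\[
0\le z^1-z^0\le\gamma^{-1}h_i\{1-\sigma(u^1)+\sigma(u^0)\}.
\]
If $z^1\le-T$ or $z^0\ge T$, then $[z^1]=[z^0]$. Otherwise $\sigma(u^1)$ and $1-\sigma(u^0)$ are at least $\sigma(-B-T)$, so the expression in braces is at most $C\{\sigma'(u^1)+\sigma'(u^0)\}$. In all cases,
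\[
0\le[z^1]-[z^0]\le C\sum_{y=0,1}\min\{1,\sigma'(u^y)h_i\}.
\]
The mean of $\varepsilon_i[z_i]$ over $y_i$ is $\sigma(v_i)\{1-\sigma(v_i)\}([z^1]-[z^0])$. Summing over $i$ gives
\begin{equation}\label{eq:flip}
\E(Q_j\mid\G_j)\le C\,\E(\Lambda_j^w\mid\G_j),\qquad
\Lambda_j^w=\sum_{i\in\D_j}\min\{1,\sigma'(u_i)h_i\}.
\end{equation}

\emph{Step 4: combining the bounds.} The quantity $\Lambda_j=\sum_{i\in\D_j}\min(1,h_i)$ is $\G_j$-measurable, and
\begin{equation}\label{eq:lev}
\Lambda_j^w\le\Lambda_j\le C(\Lambda_j^w+L_j),\qquad \min(1,\Lambda_j^w)\le2g_j .
\end{equation}
The upper bound on $\Lambda_j$ holds because each $i$ has $\sigma'(u_i)\ge\sigma'(B+1)$ or $[z_i]^2\ge1$. The last bound uses $\det(I+M)\ge1+\operatorname{tr}M$ for positive semidefinite $M$.

By \eqref{eq:lev}, we can choose $C_2$ so large that $\Lambda_j>C_2\log N$ and $\Lambda_j^w<1$ together imply $c_0L_j\ge C_1\log N$. If $\Lambda_j>C_2\log N$, then outside the event in \eqref{eq:Z},
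\[
Q_j\le C_1\log N\cdot1\{\Lambda_j^w\ge1\}\le2C_1g_j\log N .
\]
If $\Lambda_j\le C_2\log N$, then \eqref{eq:lev} gives $\Lambda_j^w\le Cg_j\log N$, and we apply \eqref{eq:flip}. In either case,
\[
\E(Q_j\mid\G_j)\le C\log N\;\E(g_j\mid\G_j)+CN^{-2},\qquad j\ge2 .
\]
Also $\E(1_\Ev Q_1)\le\E Z_1\le C\log N$. Sum \eqref{eq:pot} over $j$, use $V_N\ge0$, and take expectations on $\Ev$.
\end{proof}

G-computation also uses predictions under the treatment that was not received. Put
\[
L_j(\delta)=\sum_{i\in\D_j}[x_i\T\delta]^2,\qquad
L_j'(\delta)=\sum_{i\in\D_j}\sum_{a=0,1}[\phi(a,X_i)\T\delta]^2,\qquad L_j'=L_j'(\delta_j).
\]

\begin{lemma}\label{lem:cf}
In Example~\ref{ex:g}, $\E\big(1_\Ev\sum_jL_j'\big)\le C\log^3N$.
\end{lemma}

\begin{proof}
Write $\E_j$ for expectation given $\F_{j-1}$. For fixed $\delta$, the variable $L_j(\delta)$ is a sum of conditionally independent terms in $[0,T^2]$, with mean at least $\kappa L_j'(\delta)$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
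\[
\E_j\exp\big(T^{-2}\{\kappa L_j'(\delta)/2-L_j(\delta)\}\big)\le1 .
\]
The same bound holds after rounding all $[\phi(a,X_i)\T\delta]$ as in Step 2. Taking the maximum over the $N^C$ rounded vectors gives
\begin{equation}\label{eq:cf}
\E_j\sup_\delta\{\kappa L_j'(\delta)/2-L_j(\delta)\}\le C\log N .
\end{equation}
The supremum is nonnegative, so \eqref{eq:cf} and Lemma~\ref{lem:L} handle $j=1$. For $j\ge2$, define the $\F_{j-1}$-measurable quantity
\[
\Lambda_j'=\sum_{i\in\D_j}\sum_a\phi(a,X_i)\T S_{j-1}^{-1}\phi(a,X_i).
\]

Suppose $\Lambda_j'\le1$. Clipping is $1$-Lipschitz, so Cauchy--Schwarz gives
\[
L_j'\le2L_j'(\delta_{j-1})+2m_j/\gamma,\qquad L_j(\delta_{j-1})\le2L_j+2m_j/\gamma .
\]
Since $\kappa L_j'(\delta_{j-1})\le\E_jL_j(\delta_{j-1})$, we obtain $\E_jL_j'\le C\E_j(L_j+m_j)$.

Suppose $\Lambda_j'>1$. Then $\Lambda_j$ is a sum of conditionally independent terms in $[0,1]$ with $\E_j\Lambda_j\ge\kappa$. Hence
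\[
\E_j\min(1,\Lambda_j)\ge1-\E_je^{-\Lambda_j}\ge1-e^{-\kappa/2}.
\]
By \eqref{eq:lev}, $\E_j(g_j+L_j)\ge c$. Now \eqref{eq:cf} gives $\E_jL_j'\le C\log N\,\E_j(g_j+L_j)$. Sum over $j$ and apply Lemma~\ref{lem:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Let $f$ be $\sigma$, $\omega$ or $\omega(-\,\cdot)$. For $|v|\le B$ and all real $s$,
\begin{equation}\label{eq:tame}
|f(v+s)-sf'(v+s)-f(v)|\le C[s]^2,\qquad |f'(v+s)-f'(v)|\le C\,|[s]| .
\end{equation}
For $|s|\le T$ this is Taylor's theorem. For $|s|>T$ it follows from the boundedness of $f$, $f'$ and $sf'(v+s)$.

Put $L=\sum_jL_j$ and $S^0=\sum_i\sigma'(v_i)x_ix_i\T$. By \eqref{eq:bt} and \eqref{eq:tame},
\[
S_b(\wt\beta-\beta_0)=\sum_ix_i\varepsilon_i+O(L),\qquad \|S_b-S^0\|\le C\sqrt{NL}.
\]
The sums $S^0$ and $\sum_ix_i\varepsilon_i$ do not depend on the order. The matrix $S^0/N$ has a positive definite limit, and $\sum_ix_i\varepsilon_i=O_p(\sqrt N)$. Lemma~\ref{lem:L} therefore yields
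\[
\wt\beta-\beta_0=(S^0)^{-1}\sum_ix_i\varepsilon_i+O_p(N^{-1}\log^2N).
\]
The offline maximum likelihood estimator has the same expansion with remainder $O_p(1/N)$. This proves the first claim.

Let $L'=\sum_jL_j'$ for G-computation and $L'=L$ for IPTW. Positivity implies $|\phi(a,X)\T\beta_0|\le B$ for both $a$ in Example~\ref{ex:g}. Applying \eqref{eq:tame} to \eqref{eq:Dt} gives
\[
\wt\Delta=\frac1N\sum_i\{H(O_i;\beta_0)+\nabla H(O_i;\beta_0)\T(\wt\beta-\beta_0)\}
+O\Big(\frac{L'}N+\sqrt{\frac{L'}N}\,\|\wt\beta-\beta_0\|\Big).
\]
The estimator $\wh\Delta$ has the same expansion with $\wh\beta$ in place of $\wt\beta$ and remainder $O_p(1/N)$. Lemmas~\ref{lem:L} and~\ref{lem:cf} give the second claim. The two special cases follow from Lemma~\ref{lem:R}. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Index subjects in sorted order. The pairs $(W_i,y_i)$ remain i.i.d.\ and independent of all the $X_i$. Define
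\[
\rho(s)=s\sigma'(v+s)-\sigma(v+s)+\sigma(v).
\]
This function is bounded and Lipschitz, with $\rho'(s)=s\sigma''(v+s)$. With $\gamma=1$ and the notation $\delta_j,\varepsilon_i,z_i$ introduced above, \eqref{eq:rec} gives
\begin{equation}\label{eq:q}
S_j\delta_j=\sum_{i\le nj}x_i\{\varepsilon_i+\rho(z_i)\}.
\end{equation}

\emph{Step 1: rescaling.} Put $t=nj$, $\lambda_t=(t/N)^\nu$ and $D_t=\operatorname{diag}(1,\lambda_t)$. Define the state $w_j=(q_1,s_0,q_2,s_2,s_1)$ by
\[
\frac1tD_t^{-1}S_jD_t^{-1}=\begin{pmatrix}s_0&\pi s_1\\ \pi s_1&\pi s_2\end{pmatrix},\qquad
\frac1tD_t^{-1}S_j\delta_j=\begin{pmatrix}q_1\\ \pi q_2\end{pmatrix}.
\]
The rescaled error $\zeta=D_t\delta_j$ solves
\begin{equation}\label{eq:zeta}
s_0\zeta_1+\pi s_1\zeta_2=q_1,\qquad s_1\zeta_1+s_2\zeta_2=q_2 .
\end{equation}
Regard $\zeta$ as a function of $(w,\pi)$ through \eqref{eq:zeta}, write $\zeta_+=\zeta_1+\zeta_2$, and set
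\[
f_\pi(w)=\begin{pmatrix}
(1-\pi)\rho(\zeta_1)+\pi\rho(\zeta_+)-q_1\\
(1-\pi)\sigma'(v+\zeta_1)+\pi\sigma'(v+\zeta_+)-s_0\\
\rho(\zeta_+)-(\nu+1)q_2\\
\sigma'(v+\zeta_+)-(2\nu+1)s_2\\
\sigma'(v+\zeta_+)-(\nu+1)s_1
\end{pmatrix}.
\]
This is smooth in $(w,\pi)$ wherever $s_0s_2\ne\pi s_1^2$, including at $\pi=0$.

\emph{Step 2: a stable zero.} Write $\sigma'_z=\sigma'(v+z)$ and let
\[
w^0=\Big(0,\ \sigma'(v),\ \frac{z\sigma'_z}{2\nu+1},\ \frac{\sigma'_z}{2\nu+1},\ \frac{\sigma'_z}{\nu+1}\Big).
\]
At $(w^0,0)$ we have $\zeta=(0,z)$. By \eqref{eq:nu}, $\rho(z)=z\sigma'_z\{1-r(z)\}=z\sigma'_z(\nu+1)/(2\nu+1)$. Hence $f_0(w^0)=0$.

Since $\zeta_1=0$ and $\rho'(0)=0$, the Jacobian $J$ of $f_0$ at $w^0$ is block lower triangular. Its diagonal blocks are $-1$, $-1$, a block for $(q_2,s_2)$, and $-(\nu+1)$. With $\ell=(2\nu+1)\{1-2\sigma(v+z)\}$, the $(q_2,s_2)$ block is
\[
\begin{pmatrix}\ell z-(\nu+1)&-\ell z^2\\ \ell&-\ell z-(2\nu+1)\end{pmatrix}.
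\]
Its trace is $-(3\nu+2)$. By \eqref{eq:nu} and \eqref{eq:dr}, its determinant is
\[
(\nu+1)(2\nu+1)-\nu\ell z=\nu(2\nu+1)\,z\,r'(z)/r(z)>0 .
\]
All eigenvalues of $J$ thus have negative real part, and $PJ+J\T P=-2I$ for some positive definite $P$.

The implicit function theorem gives zeros $w^\pi=w^0+O(\pi)$ of $f_\pi$. By continuity of the Jacobian, there are $r_0,c>0$ such that, for all small $\pi$,
\begin{equation}\label{eq:lyap}
2(w-w^\pi)\T Pf_\pi(w)\le-c\|w-w^\pi\|_P^2\qquad\text{whenever }\|w-w^\pi\|_P\le r_0 .
\end{equation}
We take $r_0$ small enough that $s_0$ and $s_0s_2-\pi s_1^2$ are bounded below by positive constants on this ball.

\emph{Step 3: staying in the ball.} Fix a small $\pi>0$ and condition on the $X_i$. Suppose that
\begin{equation}\label{eq:reg}
|X_i/\lambda_i-1|\le C_\nu i^{-2/5}\qquad(nj_0<i\le N),
\end{equation}
where $C_\nu$ depends only on $\nu$. Let $j\ge j_0$ and suppose $w_j$ is in the ball. The rescaled information matrix is then uniformly positive definite, so \eqref{eq:rec} gives $\|D_t(\delta_{j+1}-\delta_j)\|\le C/j$. Consequently
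\[
z_i=\zeta_1+W_i\zeta_2+O(j^{-2/5}),\qquad i\in\D_{j+1},
\]
with $\zeta$ evaluated at $w_j$. By \eqref{eq:q}, the next value of $q_2$ is
\[
\Big(\frac j{j+1}\Big)^{\nu+1}q_2+\frac1{\pi n(j+1)}\sum_{i\in\D_{j+1}}W_i\frac{X_i}{\lambda_{t+n}}\{\varepsilon_i+\rho(z_i)\}.
\]
The coordinates $q_1,s_0,s_2,s_1$ have updates of the same form, with exponents $1,1,2\nu+1,\nu+1$. Since $\E\varepsilon_i=\E(W_i\varepsilon_i)=0$ and $\E W_i=\pi$,
\[
\|w_{j+1}-w_j\|\le C/j,\qquad \E(w_{j+1}-w_j\mid\text{past})=f_\pi(w_j)/j+O(j^{-7/5}).
\]
The constants do not depend on $j_0$ or $N$. Put $\Psi_j=\|w_j-w^\pi\|_P^2$. By \eqref{eq:lyap},
\begin{equation}\label{eq:drift}
\E(\Psi_{j+1}\mid\text{past})\le(1-c/j)\Psi_j+Cj^{-7/5}\qquad\text{on }\{\Psi_j\le r_0^2\}.
\end{equation}

Start from any state with $\Psi_{j_0}\le r_0^2/4$, and let $\tau$ be the first exit time from the ball. Optional stopping in \eqref{eq:drift} gives
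\[
\PP(\tau\le b)\le\tfrac14+Cr_0^{-2}j_0^{-2/5}\le\tfrac12
\]
once $j_0$ is large. Moreover, $a_j=\E(\Psi_j1\{\tau>j\})$ satisfies $a_{j+1}\le(1-c/j)a_j+Cj^{-7/5}$. Hence $a_j$ is bounded by a sequence that tends to zero and does not depend on $N$ or on the starting state.

\emph{Step 4: a path into the ball.} Put $\chi=(\nu+1)/(2\nu+1)$ and
\[
\varphi=\frac{\pi\sigma'_z}{(\nu+1)\chi\,\sigma'(v+\chi z)},
\]
which lies in $(0,1)$ for small $\pi$. Consider an artificial stream with regressors $(1,\chi W_i)\T$. Its first batch contains all four values of $(W,y)$, so its first estimate is finite. Each later batch has constant $W$, and the batches with $W=1$ have limiting frequency $\varphi$.

Use the linear predictors of the two groups $W=0,1$ as coordinates. The information matrix is then diagonal, and the groups evolve separately. If the $k$th batch of a group has common response $y$, the group's predictor $\mu_k$ and information $I_k$ satisfy
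\[
I_{k-1}(\mu_k-\mu_{k-1})=n\{y-\sigma(\mu_k)\},\qquad I_k=I_{k-1}+n\sigma'(\mu_k).
\]
Give the groups $W=0,1$ the targets $\mu=v$ and $\mu=v+\chi z$, and choose $y=1$ exactly when $\mu_{k-1}<\mu$. Then
\[
|\mu_k-\mu|\le\max\{|\mu_{k-1}-\mu|,\ n/I_{k-1}\}.
\]
So $\mu_k$ is bounded, $I_k$ grows linearly, and the steps have exact order $1/k$. As these steps are not summable, the target is crossed infinitely often. The display now gives $\mu_k\to\mu$, and hence $I_k/(nk)\to\sigma'(\mu)$.

Stop this stream after $t=nj_0$ subjects, and interpret $\chi$ as the value of $X_i/\lambda_t$. This is legitimate because \eqref{eq:rec} is equivariant under rescaling of a regressor. As $j_0\to\infty$,
\[
\zeta\to(0,z),\qquad s_0\to\sigma'(v)+O(\pi),\qquad
s_k\to\frac\varphi\pi\chi^k\sigma'(v+\chi z)=\frac{\sigma'_z}{k\nu+1}\quad(k=1,2).
\]
By \eqref{eq:zeta}, the state tends to $w^0+O(\pi)$. Since $r_0$ does not depend on $\pi$, we have $\Psi_{j_0}<r_0^2/4$ for small $\pi$ and all large $j_0$. Fix such a $j_0$, large enough for Steps 3 and 5, whose last batch has $W=0$.

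The finitely many updates depend continuously on the regressors, by the implicit function theorem. So the same pattern $(W_i,y_i)_{i\le t}$ gives $\Psi_{j_0}<r_0^2/4$ whenever $X_i/\lambda_t$ is close enough to $\chi$ for all $i<t$. For the same reason, this remains true if the rescaled sums $S_j$ and $S_j\delta_j$ start from sufficiently small values instead of zero, with the initial matrix positive semidefinite.

\emph{Step 5: the path has positive probability.} Represent the order statistics as $X_i=(\Gamma_i/\Gamma_{N+1})^\nu$, where $\Gamma_i$ is the sum of the first $i$ terms of an i.i.d.\ standard exponential sequence. Consider three independent events:
\begin{enumerate}
\item[(a)] $(W_i,y_i)_{i\le t}$ follows the pattern of Step 4;
\item[(b)] $\Gamma_1,\dots,\Gamma_{t-1}$ lie in a sufficiently small neighborhood of $\chi^{1/\nu}t$, and $|\Gamma_t-t|\le1$;
\item[(c)] $|\Gamma_i-\Gamma_t-(i-t)|\le i^{3/5}$ for all $i>t$.
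\end{enumerate}
None depends on $N$. The first two have positive probability. So does the third for large $t$, by the law of the iterated logarithm.

On their intersection, $\Gamma_{N+1}/N=1+O(N^{-2/5})$. For large $N$, therefore, \eqref{eq:reg} holds, $\Psi_{j_0}<r_0^2/4$, and $\lambda_{\min}(S_1)\ge cN^{-2\nu}$. Let $\Tr_N$ be this intersection together with $\{\tau>b\}$. Then $\Tr_N\subset\Ev_N(2\nu+1)$ for large $N$, and Step 3 gives $\PP(\Tr_N)\ge p>0$.

\emph{Step 6: the limits.} Let $\zeta^\dagger$ be the value of $\zeta$ at $w^\pi$, so $\zeta^\dagger=(0,z)+O(\pi)$. Because $\lambda_N=1$, Step 3 shows that $\wt\beta\to\beta^\dagger=\beta_0+\zeta^\dagger$ in probability on $\Tr_N$.

On $\Tr_N$, all predictors $(1,aX_i)\beta_j$ with $i\le nj$ and $a\in\{0,1\}$ are bounded by a constant. For $i\in\D_j$, they converge in mean square on $\Tr_N$ to $u_a^\dagger=v+\zeta_1^\dagger+a\zeta_2^\dagger$ as $j\to\infty$, uniformly in $N$. At a total cost of $o_p(1)$ in \eqref{eq:Dt}, we may thus replace each linearized function $f$ of such a predictor by
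\[
f(u_a^\dagger)+f'(u_a^\dagger)\,a\,\zeta_2^\dagger(X_i-1).
\]
What remains is an average over the pooled i.i.d.\ sample, and $\E(1-X)=\nu/(\nu+1)$. Put $\xi=\zeta_2^\dagger\nu/(\nu+1)$ and $\sigma_1=\sigma(u_1^\dagger)$. The law of large numbers gives
\begin{align*}
\Delta^\dagger&=\sigma_1-\sigma(u_0^\dagger)-\xi\sigma_1(1-\sigma_1)&&\text{for G-computation},\\
\Delta^\dagger/\pi&=\frac\eta{\sigma_1}\{1+\xi(1-\sigma_1)\}-\frac{1-\eta}{1-\sigma_1}(1-\xi\sigma_1)&&\text{for IPTW}.
\end{align*}
Tapering does not affect the limit, since $|v+z|<B$.

Now let $\pi\to0$. In the limit, $\eta=\sigma_1-r(z)z\sigma_1(1-\sigma_1)$ and $\xi-r(z)z=\xi r(z)=c_z$. The two expressions become $-c_z\sigma'_z$ and
\[
\xi-r(z)z-r(z)z\xi(1-2\sigma_1)=c_z\{1-z(1-2\sigma_1)\}.
\]
Both are nonzero by admissibility, so $\Delta^\dagger\ne0$ for small $\pi$.

Finally, the bound on the predictors shows that all intermediate estimates of $\Delta$ are bounded on $\Tr_N$. Hence $\wt M_b=O(N)$. The matrix $\wt S_b/N$ is block triangular with bounded entries and diagonal blocks $S_b/N$ and $1$, so its inverse is bounded. The estimated variance is therefore $O(1/N)$, and the Wald statistic diverges. \qed

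\begin{remark}\label{rem:zero}
Keep $\nu$ fixed and replace $z$ by $0$ in the definition of $w^0$. This point is a zero of $f_\pi$ for all small $\pi$, with $\zeta=0$. The determinant in Step 2 becomes $(\nu+1)(2\nu+1)>0$. Steps 3--5 and the computation of the limit in Step 6 apply unchanged. So there are also events of probability bounded away from zero on which $\wt\Delta\to0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:amp}}
Fix $\nu$, $n$ and a small $\pi\le1/2$ as above. Let $p>0$ be a lower bound for the limiting probabilities in both Theorem~\ref{thm:low} and Remark~\ref{rem:zero}.

\emph{Construction.} Take $M$ equally likely strata, each with its own two coefficients and no shared intercept. Within a stratum, draw $(X,A)$ as in Example~\ref{ex:bad} and an independent covariate $G$. With probability $1-\alpha$ let $G=1$; otherwise let $G$ be the $(\nu+1)$th power of a uniform variable on $[0,1]$. Use the regressor $G(1,AX)\T$ and true coefficients $(v,0)\T$. All risks lie in $[\eta,1/2]$, Assumption~\ref{as:model} holds, and $\Delta_0=0$.

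The first batch takes the $m$ subjects with smallest $G$ from each stratum. Next come the subjects with $G=1$, sorted by $X$ within strata. Each batch takes $n$ from every stratum that still has at least $n$ of them. All remaining subjects then arrive one at a time.

The recursion separates over strata. If their sizes are $N_k$, then
\[
\wt\Delta=\sum_{k\le M}(N_k/N)\,\wt\Delta^{(k)} .
\]
Set $\wt\Delta^{(k)}=0$ if stratum $k$ has no unique finite first estimate. Given the sizes, the summands are independent.

\emph{The start.} Suppose a stratum's first batch contains all four values of $(A,Y)$. Then no nonzero coefficient vector weakly separates its responses, so its loss is coercive and strictly convex. This supposition fails with probability at most $4(1-\pi\eta)^m$. For fixed $m$ and $M$, the selected values of $N^{\nu+1}G$ converge jointly in law to positive variables. On the event that all four values occur, the stratum's block of $N^{2\nu+2}S_1$ thus converges in law to a positive definite matrix. Hence
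\[
\liminf_N\PP\{\Ev_N(2\nu+3)\}\ge1-4M(1-\pi\eta)^m .
\]

\emph{One stratum.} Condition on the first batch and on the number of subjects with $G=1$, which is of order $N$. Those subjects form an independent sample from Example~\ref{ex:bad}. In the rescaling of Section~\ref{app:low}, the first-batch regressors are $O_p(1/N)$. The factors multiplying them in \eqref{eq:rec} and \eqref{eq:q} are bounded, so they contribute $o_p(1)$ to the rescaled initial sums. By the end of Step 4, both trapping arguments still apply, with the same $p$.

The subjects who arrive last form a fraction $\alpha+o_p(1)$ of the stratum. Whatever the iterates, each subject makes a bounded contribution to $S_j$, to $S_j\delta_j$, and to the sums of $\nabla H$ and $H-\nabla H\T\delta_j$ that determine \eqref{eq:Dt}. On either trapping event, the smallest eigenvalue of the information matrix is at least a constant times $N_k$. These subjects therefore change $\wt\Delta^{(k)}$ by at most $C\alpha+o_p(1)$, where $C$ does not depend on $m$ or $M$.

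Fix $\alpha$ with $C\alpha<|\Delta^\dagger|/8$. For large $m$ and then large $N$, the estimate $\wt\Delta^{(k)}$ lies within $|\Delta^\dagger|/8$ of $0$ with probability at least $p/2$. It also lies within $|\Delta^\dagger|/8$ of $\Delta^\dagger$ with probability at least $p/2$.

\emph{Summing the strata.} Let $\mathcal Q(Z;l)=\sup_s\PP(s\le Z\le s+l)$. The Kolmogorov--Rogozin inequality \citep{Rog} states that, for independent $Z_k$, any $l>0$, and a universal constant $C$,
\[
\mathcal Q\Big(\sum_kZ_k;l\Big)\le C\Big[\sum_k\{1-\mathcal Q(Z_k;l)\}\Big]^{-1/2}.
\]
Apply it given the stratum sizes, with $Z_k=(N_k/N)\wt\Delta^{(k)}$ and $l=|\Delta^\dagger|/(2M)$. With probability tending to one, all $N_k/N\ge0.9/M$, and then $\mathcal Q(Z_k;l)\le1-p/2$. It follows that
\[
\limsup_N\PP(|\wt\Delta|\le l/2)\le C(Mp)^{-1/2}.
\]
Choose $M$ to make this at most $\epsilon/2$. Then choose $m$ large enough that also $4M(1-\pi\eta)^m\le\epsilon/2$. The theorem holds with $c=l/2$ and $K=2\nu+3$. \qed

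\end{document}
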